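\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\hD}{\hat{\Delta}}
\allowdisplaybreaks

\begin{document}

\title{Worst-Case Jamming of Timely Gossip \\ in Vertex-Transitive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ nodes that track a source, which updates them at equal rates, by memoryless gossip, while $\tilde n$ static jammers each cut one inter-node link. We determine the worst-case average \emph{version age} on every connected vertex-transitive graph with equal link rates. If $d$ is the degree and $\Delta$ is the age without jammers, the worst-case age is $\Theta(\Delta+\tilde n/d)$, with universal constants. On either side of the threshold $d\Delta$ we find the exact asymptotics. For $\tilde n=o(d\Delta)$, every placement leaves the age at $(1+o(1))\Delta$. For $\tilde n=\omega(d\Delta)$, the worst-case age is asymptotic to the largest number of components that $\tilde n$ cuts can create, so a minimum $k$-cut is an asymptotically optimal attack. The last conclusion extends to all networks with reciprocal link rates and at most unit gossip rate per node, once the jammed rate is much larger than the square of the largest unjammed age. We show that this condition cannot be weakened in general.
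\end{abstract}

\section{Introduction}

We study how the topology of a gossip network determines the harm that jammers can do to its timeliness. A source updates each of $n$ nodes with rate $\frac{\lambda}{n}$, the nodes pass their files to their neighbors, and $\tilde n$ jammers remove links of their choice. Kaswan and Ulukus introduced this problem for the ring \cite{KU22}. We take up their questions for general topologies: How large can the version age be made? Which links should be cut to achieve this? How many jammers can a network absorb before its age changes?

Gossip protocols spread information through random local exchanges and need no coordinator \cite{Demers}. When the information keeps changing, a natural measure of performance is the number of versions by which a node lags behind the source. For this version age, \cite{Yates} gives a recursion valid in any network and finds the scaling $\log n$ under full connectivity, \cite{BBU} obtains $\sqrt n$ for the ring, and \cite{SU} gives bounds for grids, generalized rings and hypercubes. Reference \cite{MM} identifies the age with a first passage time and determines its order on graphs of bounded degree. See \cite{survey} for a survey.

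Much less is known in the presence of jammers. Reference \cite{KU22} shows that the age of a ring keeps its order against up to $\sqrt n$ jammers, and is of order $\tilde n$ beyond that. The closest work to ours is its sequel \cite{KU23}, which adds the fully connected network. There, a greedy placement that isolates as many nodes as possible is proposed, and robustness against $n\log n$ jammers is obtained. These analyses use the special shape of the surviving network, which is a union of lines, or a clique together with isolated nodes. Extensions to other topologies are suggested in \cite[Rem.~3]{SU}. The difficulty is that, in general, jammers need not disconnect anything: they may instead remove the shortcuts on which fresh files travel. The analogous effect on the diameter of a graph is studied in \cite{CG}.

In this paper, we show that such slowing attacks give no asymptotic advantage over partitioning in a wide range of settings. Measure age in units of $\lambda_s/\lambda$, where $\lambda_s$ is the rate of new versions, and let $\kappa$ be the largest number of components that the jammers can create. For every connected vertex-transitive graph with degree $d$, equal link rates and unjammed age $\Delta$, Theorem~\ref{thm:transitive} gives the worst-case age as
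\begin{align}
\Delta^*=\begin{cases}(1+o(1))\Delta, & \tilde n=o(d\Delta)\\ \Theta(\Delta+\tilde n/d), & \text{all } \tilde n\le nd/2\\ (1+o(1))\kappa, & \tilde n=\omega(d\Delta).\end{cases}
\end{align}
Thus, the thresholds $\sqrt n$ and $n\log n$ are two instances of one law, degree times age. Above the threshold, optimal jamming reduces to the classical minimum $k$-cut problem \cite{SV}. Without transitivity, but with reciprocal rates, we show that the age under \emph{every} placement is the number of components up to a square-root error when the link rates are bounded below (Theorem~\ref{thm:every}), and we bound the worst case in terms of $\kappa$ for arbitrary rates (Theorem~\ref{thm:worst}). Jammers are static throughout, and for $\tilde n=\Theta(d\Delta)$ we determine only the order of the age.

Our proofs start from the first passage representation of \cite{MM}. We cover the jammed network by a few \emph{hubs}, chosen greedily in the spirit of facility location \cite{MP}. We then remove light cuts as in \cite{BK}, and merge the hubs using Bor\r{u}vka's spanning tree algorithm \cite{NMN}. For transitive graphs, the main new step is the construction of a random spanning forest, with $O(\Delta)$ roots and node depths $O(\Delta)$ in expectation, that contains only $O(\tilde n/d)$ jammed links on average.

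\section{System Model and Preliminaries}\label{sec:model}

The network is a simple graph $G=(V,E)$ with $n\ge3$ nodes. The source obtains new versions with rate $\lambda_s$ and sends its current version to each node with rate $\frac{\lambda}{n}$. Over a link $e$, each endpoint sends its version to the other with rate $\lambda_e>0$, and the receiver keeps the newer version. All these events form independent Poisson processes. We call such a network \emph{reciprocal}. We set $\lambda=\lambda_s=1$, so rates are in units of $\lambda$ and ages in units of $\lambda_s/\lambda$. The letter $C$ denotes universal constants, which may differ from line to line.

Jamming a set $F\subseteq E$ leaves the network $G-F$. For a network $H$ on $V$, let $\Delta_v(H)$ be the long-term expected version age of node $v$, let $\Delta(H)=\frac1n\sum_v\Delta_v(H)$, and let $c(H)$ be the number of components. Let $\hD=\max_v\Delta_v(G)$, $\lambda_{\min}=\min_e\lambda_e$ and $\lambda(F)=\sum_{e\in F}\lambda_e$. For a jamming budget $0\le\rho\le\lambda(E)$, define
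\begin{align}
\Delta^*(\rho)=\max_{\lambda(F)\le\rho}\Delta(G-F),\qquad \kappa(\rho)=\max_{\lambda(F)\le\rho}c(G-F).
\end{align}
Thus, $\kappa(\rho)$ is the largest $k$ for which a minimum $k$-cut of $G$ has rate at most $\rho$.

A \emph{transitive network} is a connected vertex-transitive graph of degree $d$ with all rates equal to $\frac1d$. All its nodes have the same age $\Delta=\hD$, and $\tilde n$ jammers correspond to $\rho=\tilde n/d$. By Mader's theorem \cite{Mader}, the edge connectivity of a connected vertex-transitive graph equals its degree. Hence, every cut of a transitive network has rate at least $1$, and
\begin{align}\label{eqn:mader}
c(G-F)\le\max\{1,2\lambda(F)\}.
\end{align}

Give each link an exponential length $\tau_e$ with rate $\lambda_e$, and each node an exponential delay $X_v$ with rate $\frac1n$, all independent. Let $D_H$ be the shortest path distance in $H$ under the lengths $\tau$, and let $B(v,t)$ be the ball of radius $t$ around $v$. The representation of \cite[Thm.~2]{MM} reads
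\begin{align}\label{eqn:fpp}
\Delta_v(H)=\Ex[T^H_v],\qquad T^H_v=\min_{u\in V}\{X_u+D_H(u,v)\}.
\end{align}
One length serves for both directions of a link. Indeed, conditioning on the smallest among the delays in a set $S$ and the lengths of the links leaving $S$ shows that $\Ex[\min_{v\in S}T_v^H]$ satisfies the recursion of \cite[Thm.~1]{Yates}. By (\ref{eqn:fpp}), removing links cannot decrease any age, and $1\le\Delta_v(H)\le n$. We write $T_v=T_v^G$, and $\gamma_v$ for the almost surely unique path attaining $T_v$.

We will use three standard properties of exponential lengths.
\begin{itemize}
\item[(P1)] \emph{Sprinkling.} If $\tau^{(i)}$ are finitely many independent copies of $\tau$, and $w_i>0$ sum to $1$, then $\min_i\tau^{(i)}/w_i$ has the law of $\tau$. Hence, whenever $\sum_iw_i\le1$, we can couple $D_H$ with independent copies $D_H^{(i)}$ so that $D_H\le D_H^{(i)}/w_i$ for all $i$.
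\item[(P2)] \emph{Restarting.} If $A$ is a fixed set and $\Pb(D_H(v,A)\le t)\ge\delta$, then $\Pb(D_H(v,A)>jt)\le(1-\delta)^j$ for all integers $j\geq0$. This holds because, at any time, the ball resumes its growth with fresh lengths from a set containing $v$. In particular, $\Ex[D_H(v,A)]\le t/\delta$ and $\Ex[D_H(v,A)^2]\le2t^2/\delta^2$.
\item[(P3)] \emph{First moment.} A union bound over $u$ in (\ref{eqn:fpp}) gives $\Pb(T_v^H\le t)\le\frac1n\int_0^t\Ex|B(v,s)|\,ds$.
\end{itemize}

\section{Version Age in a Network with Hubs}\label{sec:hubs}

If gossip were instantaneous, a component of size $s$ would have age $\frac ns$ at each node. It would then contribute exactly $1$ to the average age, whatever its size. Our first lemma extends this observation to groups of nodes that are merely close together.

\begin{lemma}\label{lem:centers}
Let $H=G-F$, and let $Y$ be a random set of nodes that meets every component of $H$, with $(\tau,Y)$ independent of $X$.

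(a) We have $c(H)\le\Delta(H)\le\Ex|Y|+\frac2n\sum_v\Ex[D_H(v,Y)]$.

(b) If $\Ex[D_H(v,Y)^2]\le M^2$ for all $v$, and $p=\frac1n\sum_v\Pb(\gamma_v\cap F\ne\emptyset)$, then $\Delta(H)\le\Delta(G)+\Ex|Y|+2M\sqrt p$.
\end{lemma}

\begin{Proof}
A node in a component $K$ has $T_v^H\ge\min_{u\in K}X_u$, which has mean $n/|K|$. Averaging gives the lower bound.

For the upper bounds, partition $V$ into cells by assigning each node to a nearest point of $Y$. Let $u(v)$ be the node with the smallest delay in the cell of $v$. Then,
\begin{align}\label{eqn:cell}
T_v^H\le X_{u(v)}+D_H(u(v),Y)+D_H(v,Y).
\end{align}
Let $v$ be a uniformly random node, and condition on $(\tau,Y)$. The node $u(v)$ is uniform in the cell of $v$, and therefore uniform in $V$. The mean of $X_{u(v)}$ is the sum of $\frac{|K|}{n}\cdot\frac{n}{|K|}$ over the cells $K$, which is $|Y|$. This proves (a). For (b), note that $T_v^H=T_v$ unless $\gamma_v$ meets $F$. On the latter event, which has probability $p$, use (\ref{eqn:cell}) and apply the Cauchy--Schwarz inequality to the two distances.
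\end{Proof}

A \emph{deterministic} set $Z$ is an \emph{$r$-hub set} of $H$ if $\Pb(D_H(v,Z)\le r)\ge\frac12$ for every node $v$. Such a set meets every component. By (P2), it satisfies $\Ex[D_H(v,Z)]\le2r$ and $\Ex[D_H(v,Z)^2]\le(3r)^2$.

\begin{lemma}\label{lem:hubs}
(a) If a random set $Y$, defined jointly with $\tau$, satisfies $\Ex[D_H(v,Y)]\le h$ for all $v$, then $H$ has an $8h$-hub set of size at most $4\Ex|Y|$.

(b) If $H$ has all rates equal to $\frac1d$ and minimum degree at least $\frac d2$, then for each $a\in[\frac1d,\frac12]$ it has a $C\log\frac1a$-hub set of size at most $16an$.
\end{lemma}

\begin{Proof}
Suppose that a random set $U$ contains each node with probability at least $\frac34$. Let $N$ be the largest size of a subset of $U$ with all pairwise distances greater than $r$. Choose deterministic nodes $z_1,z_2,\ldots$, for as long as possible, such that
\begin{align}
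\Pb\big(D_H(z_i,\{z_1,\ldots,z_{i-1}\})>r\big)>\tfrac12.
\end{align}
The final set $Z$ is an $r$-hub set. With probability at least $\frac14$, the node $z_i$ lies in $U$ and is farther than $r$ from all its predecessors. At most $N$ indices have this property in any realization. Hence, $|Z|\le4\Ex[N]$.

For (a), take $U=\{v:D_H(v,Y)\le4h\}$ and $r=8h$, so that $N\le|Y|$.

For (b), let $s=\lceil\frac1{4a}\rceil$. A set of $i<s$ nodes has $i<\frac d4$, so the links leaving it have total rate at least $\frac i4$. Thus, a ball reaches $s$ nodes at an expected radius of at most $4(1+\log s)$. Take $r=32(1+\log s)$ and $U=\{v:|B(v,\frac r2)|\ge s\}$. Balls of radius $\frac r2$ around nodes more than $r$ apart are disjoint, so $N\le\frac ns\le4an$.
\end{Proof}

Next, we show that hubs in the same component can be merged cheaply. We call $H$ \emph{$\theta$-linked} if every split of a component into two nonempty parts is crossed by links of total rate at least $\frac1\theta$.

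\begin{lemma}\label{lem:merge}
Let $H$ be $\theta$-linked, with an $r$-hub set $Z$. For each $R>0$, there is a set $Y$, determined by $\tau$, such that
\begin{align}\label{eqn:merge}
\Ex|Y|\le c(H)+\frac{C|Z|(r+\theta)}{R},\qquad \Ex[D_H(v,Y)^2]\le(R+3r)^2\quad\text{for all }v.
\end{align}
Consequently,
\begin{align}\label{eqn:hubage}
\Delta(H)\le c(H)+C\sqrt{|Z|(r+\theta)}+6r.
\end{align}
\end{lemma}

\begin{Proof}
Split the hubs of a component $K$ into two fixed nonempty sets $A$ and $A'$. Every node of $K$ is within distance $r$ of $A$ with probability at least $\frac14$, or has this property for $A'$. By (P2), we can split $K$ into $S\supseteq A$ and $S'\supseteq A'$ such that $\Ex[D_H(u,A)]\le4r$ for $u\in S$, and $\Ex[D_H(u',A')]\le4r$ for $u'\in S'$. Take two independent copies of the lengths. In the first, pick the shortest link $uu'$ between $S$ and $S'$, whose mean length is at most $\theta$. In the second, join $u$ to $A$ and $u'$ to $A'$. Then, (P1) gives
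\begin{align}\label{eqn:split}
\Ex[D_H(A,A')]\le2(\theta+8r).
\end{align}

In each component, take a minimum spanning tree of the complete graph on its hubs, with edge lengths $D_H$. Let $L$ be the total length of these trees. To bound $\Ex[L]$, we connect the hubs in rounds $i=0,1,\ldots$, starting from singleton groups. A group is unfinished if it does not contain all hubs of its component. In round $i$, each unfinished group is joined to the nearest hub outside it, as measured in a new independent copy $D_H^{(i)}$. The number of unfinished groups at least halves in each round, so there are at most $2^{-i}|Z|$ of them in round $i$. These groups are independent of $D_H^{(i)}$, so (\ref{eqn:split}) applies to each. Using (P1) with $w_i=\frac13(\frac23)^i$,
\begin{align}
\Ex[L]\le\sum_{i\ge0}\frac{2^{-i}|Z|}{w_i}\,2(\theta+8r)=24|Z|(\theta+8r).
\end{align}

Now walk around each minimum spanning tree, traversing every edge twice. Put the starting hub in $Y$. Add the current hub to $Y$ whenever the distance walked since the last addition exceeds $R$. Then, $|Y|\le c(H)+2L/R$, and every hub is within distance $R$ of $Y$. Thus, $D_H(v,Y)\le R+D_H(v,Z)$, which gives (\ref{eqn:merge}). Finally, Lemma~\ref{lem:centers}(a) with $R=\sqrt{|Z|(r+\theta)}$ gives (\ref{eqn:hubage}).
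\end{Proof}

\section{Bounds on the Number of Hubs after Jamming}\label{sec:jammedhubs}

To find hubs in $G-F$, we take a shallow spanning forest of $G$ and open one new root for each of its jammed links.

\subsection{Reciprocal Networks}

\begin{lemma}\label{lem:general}
In a reciprocal network, $G-F$ has an $8\hD$-hub set of size at most $4\hD+4\sum_{e\in F}\min\{1,2\hD\lambda_e\}$.
\end{lemma}

\begin{Proof}
View the source as an extra vertex, joined to each $v$ by a link of length $X_v$. Then, $T_v$ is the distance from the source, and the paths $\gamma_v$ together with their source links form the shortest path tree. Consider any link $e=uv$ of this enlarged graph, and let $\xi$ be the value of $|T_u-T_v|$ computed without $e$. Almost surely, $e$ belongs to the tree if and only if $\tau_e<\xi$, and $|T_u-T_v|=\min\{\tau_e,\xi\}$. Since $\tau_e$ is exponential and independent of $\xi$,
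\begin{align}\label{eqn:marginal}
\Pb(e\text{ is in the tree})=\lambda_e\Ex[\min\{\tau_e,\xi\}]=\lambda_e\Ex|T_u-T_v|.
\end{align}
For the source links, this shows that the source has $\Delta(G)$ children on average. For $e\in E$, the probability is at most $\min\{1,2\hD\lambda_e\}$.

Let $Y$ consist of the children of the source and the downstream endpoints of the jammed links of the tree. The part of $\gamma_v$ after its last jammed link, or all of $\gamma_v$ if there is none, joins $Y$ to $v$. Thus, $D_{G-F}(v,Y)\le T_v$, and Lemma~\ref{lem:hubs}(a) completes the proof.
\end{Proof}

Applying Lemma~\ref{lem:centers}(a) to the same set $Y$, with a fresh copy of the delays, also gives $\Delta(G-F)\le3\Delta(G)+|F|$ in every reciprocal network.

\subsection{Transitive Networks}

We would like a jammed link to create a new root with probability only $O(\frac1d)$, on average over $F$. If all links are equivalent under automorphisms, this is immediate, as a forest uses fewer than $n$ of the $\frac{nd}2$ links. In a vertex-transitive graph, however, the shortest path tree may favor a small orbit of links, and the jammers may concentrate on that orbit. We will reroute the tree so that it uses few such links. The next lemma controls the cost of the detours.

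\begin{lemma}\label{lem:path}
Suppose that all rates in $G$ equal $\frac1d$. If weights $y_e\ge1$ satisfy $\sum_{e\ni u}y_e\le2d$ at every node $u$, then $\Ex\big[\sum_{e\in\gamma_v}\log y_e\big]\le5\Delta_v(G)$.
\end{lemma}

\begin{Proof}
We have $\Ex[\exp(-4\tau_e)]=\frac1{1+4d}$. Summing over all self-avoiding paths $\gamma$ that end at $v$,
\begin{align}
\Ex\Big[\sum_\gamma\prod_{e\in\gamma}y_e\exp(-4\tau_e)\Big]\le\sum_{l\ge0}\Big(\frac{2d}{1+4d}\Big)^l\le2.
\end{align}
Keeping only the term $\gamma=\gamma_v$ and using Jensen's inequality gives $\Ex[\sum_{e\in\gamma_v}\log y_e]\le4\Ex[T_v]+\log2\le5\Delta_v(G)$.
\end{Proof}

Let $G$ be a transitive network and $F\ne\emptyset$. Let $O_e$ be the orbit of the link $e$ under the automorphisms of $G$, and define its relative exposure to jamming as
\begin{align}
x_e=\frac{nd}{2|F|}\cdot\frac{|F\cap O_e|}{|O_e|}.
\end{align}
These numbers are invariant under automorphisms and sum to $\frac{nd}2$. Therefore, for every node $v$ and every invariant function $g$ on the links,
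\begin{align}\label{eqn:orbit}
\sum_{e\ni v}x_e=d,\qquad\sum_{e\in F}g(e)=\frac{2\lambda(F)}{n}\sum_{e\in E}x_e\,g(e).
\end{align}

\begin{lemma}\label{lem:transitive}
In a transitive network, $G-F$ has a $C\Delta$-hub set of size at most $C(\Delta+\lambda(F))$.
\end{lemma}

\begin{Proof}
By Lemma~\ref{lem:general}, we may assume $F\ne\emptyset$. Let $E_0=\{e:x_e\le2\}$ and $E_j=\{e:2^j<x_e\le2^{j+1}\}$ for $j\ge1$. Below, $j$ ranges over the indices $j\ge1$ with $E_j\ne\emptyset$. Let $a_jd$ be the number of links of $E_j$ at a node. By (\ref{eqn:orbit}) and the Cauchy--Schwarz inequality,
\begin{align}\label{eqn:classes}
\sum_j2^ja_j\le1,\qquad\sum_j\sqrt{a_j}\le1.
\end{align}
In particular, $a_j\in[\frac1d,\frac12]$, and $G_0=(V,E_0)$ has degree at least $\frac d2$. For each $j$, apply Lemma~\ref{lem:hubs}(b) to $G_0$ with $a=a_j$, and let $Z_j$ be the image of the resulting hub set under an independent uniformly random automorphism of $G$. Let $\tau'$ be an independent copy of $\tau$. In $G_0$ with the lengths $\tau'$, let $z_j(v)$ be the point of $Z_j$ nearest to $v$, and let $h_j(v)$ be its distance from $v$. Since automorphisms of $G$ preserve $E_0$,
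\begin{align}\label{eqn:local}
|Z_j|\le16a_jn,\qquad\Ex[h_j(v)]\le C\log(1/a_j).
\end{align}

We form an auxiliary directed graph in which every use of $E_j$ is followed by a visit to $Z_j$. Its vertices are the source, the nodes of $V$, and a relay $(j,z)$ for each $j$ and $z\in Z_j$. Its arcs are:
\begin{itemize}
\item from the source to each node $v$, with length $X_v$;
\item along each $e\in E_0$, in both directions, with length $\tau_e$;
\item from $u$ to $(j,z_j(v))$, with length $\tau_e+h_j(v)$ and label $e$, for each orientation $(u,v)$ of each $e\in E_j$;
\item from $(j,z_j(v))$ to $v$, with length $h_j(v)$, for each $j$ and $v$.
\end{itemize}
Let $W_v$ be the distance from the source to $v$ in this graph. We can follow $\gamma_v$, paying an extra $2h_j(u)$ whenever it enters a node $u$ through a link of $E_j$. The path $\gamma_v$ is independent of the functions $h_j$. By (\ref{eqn:classes}), Lemma~\ref{lem:path} applies with $y_e=1$ on $E_0$ and $y_e=a_j^{-1/2}$ on $E_j$. Together with (\ref{eqn:local}), this gives
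\begin{align}\label{eqn:W}
\Ex[W_v]\le\Delta+C\,\Ex\Big[\sum_{e\in\gamma_v}\log y_e\Big]\le C\Delta.
\end{align}

Take a shortest path tree from the source in the auxiliary graph, chosen uniformly in case of ties. Let $Y_0$ be the set of children of the source. All other arc lengths are independent of $X_v$, so the argument for (\ref{eqn:marginal}) gives $\Pb(v\in Y_0)=\Ex[W_v]/n$. Hence, $\Ex|Y_0|\le C\Delta$. Let $E'$ be the set of labels on the arcs of the tree. Each relay has at most one incoming tree arc, and therefore
\begin{align}\label{eqn:few}
|E'\cap E_j|\le|Z_j|\le16a_jn.
\end{align}

We now return to the original network. By (P1), the lengths $\tau''=2\min\{\tau,\tau'\}$ have the law of $\tau$. The tree path to $v$ corresponds to a walk from $Y_0$ to $v$ in $(V,E_0\cup E')$, whose $\tau''$-length is at most $2W_v$. Let $J$ be the shortest path forest rooted at $Y_0$ in $(V,E_0\cup E')$ under $\tau''$. Then, $v$ has depth at most $2W_v$ in $J$. Since $J$ has fewer than $n$ links, (\ref{eqn:classes}) and (\ref{eqn:few}) give
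\begin{align}
\sum_{e\in J}x_e\le2n+\sum_j2^{j+1}\cdot16a_jn\le34n.
\end{align}
The joint law of $X$, $\tau$, $\tau'$ and the sets $Z_j$ is invariant under automorphisms, and so is the law of $J$. Hence, (\ref{eqn:orbit}) with $g(e)=\Pb(e\in J)$ yields $\Ex|J\cap F|\le68\lambda(F)$.

Finally, let $Y$ consist of $Y_0$ and the downstream endpoints of the links in $J\cap F$. Then, $\Ex|Y|\le C\Delta+68\lambda(F)$, and $D_{G-F}(v,Y)\le2W_v$ under $\tau''$. The claim follows from (\ref{eqn:W}) and Lemma~\ref{lem:hubs}(a).
\end{Proof}

\section{Most Harmful Jammer Positions}\label{sec:positions}

We first consider networks without very slow links. Here, the age under any placement is essentially a count of components.

\begin{theorem}\label{thm:every}
In a reciprocal network, every set $F$ of $\tilde n$ jammed links satisfies
\begin{align}
0\le\Delta(G-F)-c(G-F)\le C\sqrt{(\hD+\tilde n)(\hD+1/\lambda_{\min})}.
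\end{align}
\end{theorem}

\begin{Proof}
The network $G-F$ is $\frac1{\lambda_{\min}}$-linked. By Lemma~\ref{lem:general}, it has an $8\hD$-hub set of size at most $4(\hD+\tilde n)$. Apply (\ref{eqn:hubage}) and the lower bound in Lemma~\ref{lem:centers}(a).
\end{Proof}

If the rates are bounded below and $\tilde n=\omega(\hD)$, Theorem~\ref{thm:every} gives $\Delta(G-F)=c(G-F)+o(\tilde n)$ uniformly in $F$. Up to this error, the most harmful placements are those that create the most components, and the least harmful are those that create the fewest.

In a dense network, a few surviving slow links may hold a component together while carrying almost no updates. We handle this by cutting these links too, and then showing that the extra expense can be recovered. To treat both parts of Section~\ref{sec:jammedhubs} at once, let
\begin{align}
\beta=\begin{cases}1,&\text{if $G$ is a transitive network}\\ \min\{\hD,1/\lambda_{\min}\},&\text{otherwise.}\end{cases}
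\end{align}
Then, $\beta\le\hD$. By Lemmas~\ref{lem:general} and~\ref{lem:transitive}, there is a universal constant $C_0\ge1$ such that every $G-F$ has a $C_0\hD$-hub set of size at most $C_0(\hD+\beta\lambda(F))$.

\begin{lemma}\label{lem:complete}
Let $\lambda(F)\le\rho$ and $\theta\ge2C_0\hD$. There is a set $F'\supseteq F$ such that $G-F'$ is $\theta$-linked and has a $C_0\hD$-hub set $Z$, where, with $c'=c(G-F')$,
\begin{align}\label{eqn:complete}
\lambda(F')\le\rho+\frac{c'}{\theta},\qquad c'\le|Z|\le2C_0(\hD+\beta\rho).
\end{align}
\end{lemma}

\begin{Proof}
Start from $F$. As long as some component has a split crossed by rate less than $\frac1\theta$, jam the crossing links. Each step creates a new component, which gives the first inequality. The hub set above for $G-F'$ then satisfies $c'\le|Z|\le C_0(\hD+\beta\rho)+C_0\beta c'/\theta$. The last term is at most $\frac{c'}2\le\frac{|Z|}2$, which gives the bound on $|Z|$.
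\end{Proof}

\begin{theorem}\label{thm:worst}
In a reciprocal network, for every budget $\rho$ and every $\epsilon\in(0,\frac12]$,
\begin{align}\label{eqn:worst}
\kappa(\rho)\le\Delta^*(\rho)\le(1+2\epsilon)\kappa(\rho)+\frac C\epsilon\sqrt{\hD(\hD+\beta\rho)}.
\end{align}
If every node has total gossip rate at most $1$, then $\Delta^*(\rho)/\kappa(\rho)\to1$ along any sequence of networks and budgets with $\rho=\omega(\beta\hD)$. In particular, $\rho=\omega(\hD^2)$ always suffices.
\end{theorem}

\begin{Proof}
The lower bound follows from Lemma~\ref{lem:centers}(a). For the upper bound, take $F$ with $\lambda(F)\le\rho$, and apply Lemma~\ref{lem:complete} with $\theta=4C_0\hD/\epsilon^2$. By (\ref{eqn:hubage}),
\begin{align}
\Delta(G-F)\le\Delta(G-F')\le c'+\frac C\epsilon\sqrt{\hD(\hD+\beta\rho)}.
\end{align}
It remains to bound $c'$. If $\rho\le1$, then $c'\le4C_0\hD$, which is absorbed in the last term. If $\rho>1$, then $c'\le4C_0\hD\rho$, and (\ref{eqn:complete}) gives $\lambda(F')\le(1+\epsilon^2)\rho$.

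Let $l=\lceil\epsilon c'\rceil+1$. We claim that $\kappa(\rho)\ge c'-l+1$, which is trivial if $l>c'$. Otherwise, merge $l$ uniformly chosen components of $G-F'$ into one part, and jam only the links between the resulting $c'-l+1$ parts. A link between two different components is spared with probability $\frac{l(l-1)}{c'(c'-1)}\ge\epsilon^2$. For some choice, the jammed rate is thus at most $(1-\epsilon^2)(1+\epsilon^2)\rho\le\rho$, which proves the claim. Hence, $\kappa(\rho)\ge(1-\epsilon)c'-1$, so $c'\le(1+2\epsilon)\kappa(\rho)+2$. This proves (\ref{eqn:worst}).

If every node has total rate at most $1$, then $\beta\ge1$ and $\rho\le\frac n2$. Isolating $\lfloor\rho\rfloor$ nodes shows that
\begin{align}\label{eqn:isolate}
\kappa(\rho)\ge\lfloor\rho\rfloor+1>\rho.
\end{align}
When $\rho=\omega(\beta\hD)$, the square root in (\ref{eqn:worst}) is $o(\rho)$. Since $\epsilon$ is arbitrary, the proof is complete.
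\end{Proof}

\section{Average Age of Transitive Networks with Jammers}\label{sec:transitive}

We need two estimates on the unjammed age before proving the main result.

\begin{lemma}\label{lem:range}
In a transitive network, let $m=\frac nd$ and $b=\log(1+d)$. Then, $\Delta\ge\log n-1$ and $\Delta^2\le Cb(m+b)$.
\end{lemma}

\begin{Proof}
A ball with $i$ nodes grows with rate at most $i$, so $\Ex|B(v,t)|\le e^t$. By (P3), $\Delta\ge\int_0^{\log n}(1-e^t/n)\,dt\ge\log n-1$. For the upper bound, $G$ is $1$-linked by Mader's theorem. By Lemma~\ref{lem:hubs}(b) with $a=\frac1d$, it has a $Cb$-hub set of size at most $16m$. Apply (\ref{eqn:hubage}).
\end{Proof}

\begin{theorem}\label{thm:transitive}
Consider a transitive network with degree $d$ and age $\Delta$, in the presence of $\tilde n\le\frac{nd}2$ jammers. Write $\Delta^*=\Delta^*(\tilde n/d)$ and $\kappa=\kappa(\tilde n/d)$.

(a) We have $\frac12\big(\Delta+\frac{\tilde n}d\big)\le\Delta^*\le C\big(\Delta+\frac{\tilde n}d\big)$.

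\noindent Further, along any sequence of such networks with $n\to\infty$:

(b) If $\tilde n=o(d\Delta)$, then $\Delta^*=(1+o(1))\Delta$.

(c) If $\tilde n=\omega(d\Delta)$, then $\Delta^*=(1+o(1))\kappa$, and every placement that creates $\kappa$ components is asymptotically most harmful.
\end{theorem}

\begin{Proof}
Let $\rho=\tilde n/d$. The lower bound in (a) follows from $\Delta^*\ge\max\{\Delta,\kappa\}$ and (\ref{eqn:isolate}). The upper bound follows from (\ref{eqn:mader}) and (\ref{eqn:worst}), with $\beta=1$ and $\epsilon=\frac12$. Part (c) follows from Theorem~\ref{thm:worst} and Lemma~\ref{lem:centers}(a).

For (b), let $F$ be a most harmful placement, which we may assume is nonempty, and fix $\epsilon\in(0,\frac13)$. By Lemma~\ref{lem:range}, $\Delta\to\infty$. Passing to subsequences, it suffices to treat the two cases $b=O(m)$ and $m=o(b)$.

First, let $b=O(m)$. We show that few of the paths $\gamma_v$ are jammed. As $0\le x_e\le d$, concavity gives $x_e\le\frac db\log(1+x_e)$. Use (\ref{eqn:orbit}) with $g(e)=\frac1n\sum_v\Pb(e\in\gamma_v)$, then Lemma~\ref{lem:path} with $y_e=1+x_e$, and then Lemma~\ref{lem:range}. The quantity $p$ of Lemma~\ref{lem:centers}(b) satisfies
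\begin{align}
p\le\sum_{e\in F}g(e)\le\frac{2\rho}{n}\cdot\frac db\cdot5\Delta=\frac{10\rho\Delta}{mb}\le C\,\frac\rho\Delta\Big(1+\frac bm\Big)\to0.
\end{align}
Apply Lemma~\ref{lem:complete} with $\theta=4C_0\Delta$. For large $n$, we have $\rho\le\Delta$, so $|Z|\le4C_0\Delta$. By (\ref{eqn:mader}) and (\ref{eqn:complete}), $c'\le1+2\rho+2c'/\theta$, and hence $c'\le2+4\rho$. Let $Y$ be given by Lemma~\ref{lem:merge} for $G-F'$, with $R=\Delta/\epsilon$. Since $D_{G-F}\le D_{G-F'}$, Lemma~\ref{lem:centers}(b) gives
\begin{align}
\Delta(G-F)\le\Delta+2+4\rho+C\epsilon\Delta+\frac{C\Delta}{\epsilon}\sqrt p=(1+C\epsilon+o(1))\Delta.
\end{align}

Next, let $m=o(b)$. Then, $d\to\infty$ and $\Delta=O(b)$, so $\rho=o(b)$. At most $2\rho/\epsilon$ nodes have more than $\epsilon d$ jammed links. Each has age at most $n$, so together they contribute $o(b)$ to the average age. Remove all their links. For large $n$, every other node retains at least $(1-2\epsilon)d$ links, so a ball containing $i<\epsilon d$ of these other nodes grows with rate at least $(1-3\epsilon)i$. It reaches $\lceil\epsilon d\rceil$ nodes at an expected radius of at most $\frac{1+b}{1-3\epsilon}$. The smallest delay among those nodes has mean at most $m/\epsilon=o(b)$. Since $\Delta\ge b-1$, we obtain $\Delta(G-F)\le\frac{1+o(1)}{1-3\epsilon}\Delta$.

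In both cases $\epsilon$ is arbitrary, and $\Delta^*\ge\Delta$, which completes the proof.
\end{Proof}

Lemma~\ref{lem:range} gives $\Delta=O(\sqrt n)$. Therefore, by part (a), the age of a transitive network can be driven to order $n$ if and only if the number of jammers is a constant fraction of the number of links.

\section{Examples}

\subsection{Standard Topologies}

The wrap-around grid with equal sides and fixed dimension $q$ has $d=2q$ and $\Delta=\Theta(n^{1/(q+1)})$ \cite{MM}. By (\ref{eqn:mader}), $\kappa\le\max\{1,\tilde n/q\}$. Isolating all nodes of a cube of side $s$ takes at most $qs^{q-1}(s+1)$ jammers, so $\kappa\sim\tilde n/q$ as $\tilde n\to\infty$. Hence, $o(n^{1/(q+1)})$ jammers have no first-order effect, while $\Delta^*\sim\tilde n/q$ for $\tilde n=\omega(n^{1/(q+1)})$. The case $q=1$ is the ring of \cite{KU22}.

The fully connected network has $\Delta=\Theta(\log n)$ \cite{Yates}. A graph with $n$ nodes and $k$ components has at most $\binom{n-k+1}2$ links, with equality for a clique and $k-1$ isolated nodes. Thus, for $\tilde n=\omega(n\log n)$,
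\begin{align}
\Delta^*\sim n-\sqrt{n^2-2\tilde n},
\end{align}
and the greedy placement of \cite{KU23} is asymptotically optimal among all placements.

The hypercube has $d=\log_2n$ and $\Delta=\Theta(\log n)$, by \cite[Thm.~6]{MM} and Lemma~\ref{lem:range}. Its worst-case age is $\Theta(\log n+\tilde n/\log n)$, so its threshold is $\log^2n$ jammers. For the generalized ring with $f$ neighbors on each side, the bound of \cite{SU} extends to $\Delta^*=O(\log f+\sqrt{n/f}+\tilde n/f)$.

\subsection{Necessity of the Assumptions}

\emph{Transitivity cannot be dropped from Theorem~\ref{thm:transitive}, even with equal rates and nearly equal degrees.} For $d\ge5$, take the Cartesian product of a ring of $d^3$ nodes with a clique of $d-2$ nodes. This graph is vertex-transitive with degree $d-1$. Connect every $d$th clique in the pattern of a balanced binary tree, using $d^2-1$ node-disjoint extra links. Give all links rate $\frac1d$. Crossing a clique and moving to the next one takes expected time $O(\log d)$, and an extra link takes expected time $d$. Thus, all expected distances are $O(d\log d)$, and so is $\hD$. By Mader's theorem, $\kappa=O(1+\tilde n/d)$.

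Now jam the extra links, and let $\Delta'$ be the common age that results. By Lemma~\ref{lem:path} with $y_e=2$ and Markov's inequality, with probability at least $\frac12$, some node within $32\Delta'$ hops of $v$ has delay at most $4\Delta'$. A union bound shows that this probability is $O(\Delta'^2/d^3)$, so $\Delta'=\Omega(d^{3/2})$. With $\tilde n=\lceil d^2\log^2d\rceil$, the conclusions of both (a) and (c) fail.

\emph{The condition $\rho=\omega(\hD^2)$ in Theorem~\ref{thm:worst} is sharp.} Let $1\le\rho=o(\sqrt n)$. Take a ring on $\frac n2$ nodes with rates $\frac14$, and a clique on the other $\frac n2$ nodes with rates $\frac1n$. Join them by a perfect matching with rates $\frac{2\rho}n$. The clique nodes have age $O(\log n)$. A ring node can use the shortest matching link among the $s$ nearest ring nodes, so its age is $O(s+\frac n{s\rho}+\log n)$. Hence, $\hD=O(\sqrt{n/\rho})$. Every split of the ring or of the clique has rate at least $\frac14$, so $\kappa(\rho)=O(\rho)$.

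Jamming the matching costs $\rho$, and by (P3) it raises the age of the ring nodes to $\Omega(\sqrt n)$. Thus, $\Delta^*(\rho)/\kappa(\rho)\to\infty$, and the error term $\hD\sqrt\rho$ in (\ref{eqn:worst}) is attained up to a constant. It also follows from (\ref{eqn:worst}) that $\hD=\Theta(\sqrt{n/\rho})$, so the ratio $\rho/\hD^2=\Theta(\rho^2/n)$ may tend to zero arbitrarily slowly.

\emph{Reciprocity cannot be dropped.} On a unidirectional ring, place $\tilde n$ equally spaced jammers, where $\tilde n$ divides $n$. The $i$th node after a jammer can only receive files delivered by the source to $i$ nodes, so its age is at least $\frac ni$. The average age is therefore at least $\tilde n\log(n/\tilde n)$, although there are only $\tilde n$ components.

\end{document}
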